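\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Extended Lorentz cones and the complexity of\\ linear mixed complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
N\'emeth and Zhang solved mixed complementarity problems by a Picard iteration which increases with respect to an extended Lorentz cone. In this paper we ask which linear problems their hypotheses describe, and how hard these problems are. Apart from a boundary case, such a problem is either monotone, or its quadratic form has exactly one negative eigenvalue. In the second case the solutions are totally ordered, and the problem is a strongly monotone one bordered by a single equation. We use this to compute an exact solution in polynomial time when the constraint cone is polyhedral. In contrast, it is NP-complete to decide whether the iteration converges, and NP-hard to compute its limit. Versions of the structure theorem and of the algorithm hold for every ordering cone which makes the projections onto cylinders isotone.
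\end{abstract}

\section{Introduction}

Given a closed convex cone $C\subset\R^q$ with dual $C^*$ and a mapping $F=(G,H):\R^p\times\R^q\to\R^p\times\R^q$, the mixed complementarity problem asks for a point $z=(x,u)$ with
\begin{equation}\label{micp}
G(z)=0,\qquad C\ni u\perp H(z)\in C^*.
\end{equation}
Its solutions are the fixed points of $T=P_K\circ(I-F)$, where $P_K$ is the metric projection onto the cylinder $K=\R^p\times C$. N\'emeth and Zhang \cite{NZ} observed that, whatever $C$ is, $P_K$ preserves the order $\le_L$ of the extended Lorentz cone
\[L=L_{p,q}=\{(x,u):x\ge\|u\|e\},\qquad e=(1,\dots,1)^\top.\]
Assuming that $F$ is continuous, that $I-F$ also preserves this order and that $T0\in L$, they proved that each of the following assertions implies the next one:
\begin{itemize}
\item[(i)] the set $\Omega=\{z\in K\cap L:F(z)\in L\}$ is nonempty;
\item[(ii)] the set $\Gamma=\{z\in K\cap L:Tz\le_L z\}$ is nonempty;
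\item[(iii)] the Picard iterates $z^0=0$, $z^{n+1}=Tz^n$ increase to a solution $z^*$, which is the least element of $\Gamma$.
\end{itemize}

For the coordinatewise order and $K=\R^m_+$, the affine problems of this kind are well understood. Up to scaling they are linear complementarity problems with a $Z$-matrix, and their least solution is the optimum of a linear program \cite{Ch,CV}. Our question is what takes the place of the $Z$-matrices for the extended Lorentz cone. \emph{Which affine problems satisfy the above hypotheses, and can they be solved in polynomial time?}

We will show that if $\Gamma$ meets the interior of $L$, then the problem can fail to be monotone in one direction only, however large $p$ and $q$ are. When it does fail, any two solutions are comparable, and the solutions correspond to the zeros of a function of one variable which can be evaluated by convex programming. For rational data and polyhedral $C$, this leads to the following picture. Under (i), an exact solution can be found in polynomial time. Assertion (ii) is NP-complete to decide, although any rational point of $\Gamma$ can be converted into a solution in polynomial time. The particular solution in (iii) is NP-hard to compute, even under (i).

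The theorem of \cite{NZ} has been carried over to variational inequalities on cylinders \cite{NZ2} and to the monotone extended second order cone \cite{GNS}. These papers prove existence and convergence, and we know of no structural or complexity result for their problems. The linear problems in \cite{NX} are of another kind, since there $L_{p,q}$ defines the constraint. Several earlier ideas are related to ours. For $p=1$ the linear mappings preserving the cone satisfy a matrix inequality of Loewy and Schneider \cite{LS}, and quadratic forms with one negative eigenvalue are a known source of one-dimensional behaviour in feedback systems \cite{FS}. We replace the matrix inequality by a connectedness argument, which works for all $p$. Bisection over a one-parameter family of convex problems is the method of Adsul, Garg, Mehta, Sohoni and von Stengel for bimatrix games of rank one \cite{AG}. There the rank is a hypothesis, whereas here both the parameter and the starting interval have to be extracted from the order. Our hardness proof is modelled on the fact that the least fixed point of an increasing function of one variable, given by a circuit, is NP-hard to find \cite{EPRY}. We note that for nonlinear isotone mappings of a grid, given by an oracle, no fixed point algorithm is polynomial in the dimension and in the logarithm of the side length \cite{CG}.

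The paper is organized as follows. Section 2 fixes the notation. Section 3 introduces the quadratic form on which the proofs rest. Section 4 contains the structure theorem (Theorem \ref{tstr}), and Section 5 the algorithms (Theorems \ref{tgam} and \ref{tom}). In Section 6 we work out an example and enlarge it to a proof of hardness (Theorem \ref{thard}). The Appendix, which is not needed elsewhere, shows that for $q\ge2$ we cover all ordering cones for which the projections onto cylinders are isotone.

\section{Preliminaries}

We call a pointed closed convex cone $L\subset\R^p\times\R^q$ \emph{round} if
\[(x,v)\in L\ \text{ and }\ \|u\|\le\|v\|\quad\Longrightarrow\quad(x,u)\in L.\]
The cone $L_{p,q}$ is round, and so is the cone $\{(x,u):x_1\ge\dots\ge x_p\ge\|u\|\}$ of \cite{GNS}. Throughout, $L$ is a round cone, and $z\le_L z'$ means $z'-z\in L$. Recall that
\begin{equation}\label{firm}
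\ip{P_Cv-P_Cv'}{v-v'}\ge\|P_Cv-P_Cv'\|^2\qquad(v,v'\in\R^q).
\end{equation}
In particular $P_C$ is nonexpansive, and therefore $P_K$ is $L$-isotone, that is, it preserves $\le_L$.

From now on $F$ is affine. We write
\[z-F(z)=Az+b,\qquad A(x,u)=(Rx+Uu,\ Wx+Bu),\]
and we denote by $G_0$ and $H_0$ the linear parts of $G$ and $H$. Our standing assumption is that of \cite{NZ}, namely
\begin{equation}\label{hyp}
AL\subset L,\qquad T0\in L.
\end{equation}
For $L=L_{1,q}$, the triangle inequality shows that $AL\subset L$ whenever
\begin{equation}\label{suff}
R\ge\|U\|+\|W\|+\|B\|.
\end{equation}
The sets $\Omega$ and $\Gamma$ are defined as in the Introduction. The next result is a case of \cite[Proposition 2]{NZ}.

\begin{theorem}\label{tnz}
We have $\Omega\subset\Gamma$. If $\Gamma\ne\varnothing$, then the Picard iterates $z^n$ are $L$-increasing and converge to a solution $z^*$ of \eqref{micp}, which is the $L$-least element of $\Gamma$.
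\end{theorem}

Put
\[N=\ker G_0,\qquad Q(z)=\ip{u}{H_0z}\quad\text{for }z=(x,u).\]
We call \eqref{micp} \emph{monotone} if $Q\ge0$ on $N$. When $I-R$ is invertible, the restriction of $Q$ to $N$ is the quadratic form of the Schur complement $I-B-W(I-R)^{-1}U$, which is the matrix of the problem left after eliminating $x$.

A matrix $M$, symmetric or not, is called positive definite if $\ip u{Mu}\ge\mu\|u\|^2$ for all $u$ and some $\mu>0$. For such a matrix the problem $C\ni u\perp Mu+m\in C^*$ has exactly one solution, and this solution is a $1/\mu$-Lipschitz function of $m$ \cite{FP}.

\section{A quadratic form associated with the projection}

We will treat the output of $P_C$ as an independent variable $y$. Consider the vector space of pairs $\omega=(z,y)$, where $z=(x,u)\in\R^p\times\R^q$ and $y\in\R^q$. Writing $Az=(x',v)$, define a quadratic form and a linear mapping by
\[\chi(\omega)=\ip y{v-y},\qquad r(\omega)=z-(x',y)=(G_0z,\ u-y).\]
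Let $\chi(\omega,\omega')$ be the symmetric bilinear form with $\chi(\omega,\omega)=\chi(\omega)$. We lift a point $z$ to this space in two ways:
\[z^\flat=(z,u),\qquad z^\sharp=\bigl(z,P_C(u-H(z))\bigr).\]
The two lifts agree exactly when $C\ni u\perp H(z)\in C^*$. The first one is linear and satisfies
\begin{equation}\label{flat}
\chi(z^\flat)=-Q(z),\qquad r(z^\flat)=(G_0z,0).
\end{equation}
For the second one, \eqref{firm} and the definition of $T$ give, for any two points $z_1,z_2$,
\begin{equation}\label{sharp}
\chi(z_1^\sharp-z_2^\sharp)\ge0,\qquad r(z_1^\sharp-z_2^\sharp)=(z_1-Tz_1)-(z_2-Tz_2).
\end{equation}

\begin{lemma}\label{lpath}
Let $\omega_t=(z_t,y_t)$ depend continuously on $t$ in an interval. Suppose that one of the following conditions holds:
\begin{enumerate}
\item $\chi(\omega_t)\ge0$ and $r(\omega_t)\in\inte L$ for all $t$;
\item $L=L_{p,q}$, and $\chi(\omega_t)>0$ and $r(\omega_t)\in L$ for all $t$.
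\end{enumerate}
If $z_t\in L$ for one value of $t$, then $z_t\in L$ for all $t$.
\end{lemma}

\begin{proof}
Let $\omega=(z,y)$ be a point of the path with $z\in L$. Then $Az=(x',v)\in L$. In the first case $\|y\|\le\|v\|$, so $(x',y)\in L$. In the second case $\|y\|<\|v\|$, so $(x',y)\in\inte L_{p,q}$. In both cases $z=(x',y)+r(\omega)\in\inte L$. Hence the closed set $\{t:z_t\in L\}$ is also open in the interval.
\end{proof}

A vector $\zeta\in N$ with $Q(\zeta)<0$ will be called an \emph{axis} if, for every $\omega=(z,y)$,
\begin{equation}\label{axis}
\chi(\omega)\ge0,\quad r(\omega)\in L,\quad\chi(\omega,\zeta^\flat)\ge0\qquad\Longrightarrow\qquad z\in L.
\end{equation}
Taking $\omega=\zeta^\flat$ shows that an axis belongs to $L$.

\begin{lemma}\label{laxis}
Let $\zeta\in N$ and $Q(\zeta)<0$. Then $\zeta$ is an axis in each of the following cases:
\begin{enumerate}
\item $G_0$ is surjective or $L=L_{p,q}$, and some $w\in\Gamma\cap\inte L$ satisfies $\chi(w^\sharp-0^\sharp,\zeta^\flat)\ge0$;
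\item $L=L_{p,q}$ and $\zeta\in L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega=(z,y)$ satisfy the three conditions in \eqref{axis}. By \eqref{flat}, $\chi(\zeta^\flat)>0$ and $r(\zeta^\flat)=0$. Therefore
\begin{equation}\label{comb}
\chi(\alpha\omega+\beta\zeta^\flat)>0,\qquad r(\alpha\omega+\beta\zeta^\flat)\in L\qquad(\alpha\ge0,\ \beta>0).
\end{equation}

1. Put $\omega_0=w^\sharp-0^\sharp$. By \eqref{sharp} and \eqref{hyp}, $\chi(\omega_0)\ge0$ and $r(\omega_0)=(w-Tw)+T0\in L$. Thus \eqref{comb} holds for $\omega_0$ as well. Take $\theta>0$ so small that $w+\theta\zeta\in\inte L$, and consider the broken line
\[\omega_0+\theta\zeta^\flat\ \longrightarrow\ \zeta^\flat\ \longrightarrow\ \omega+\theta\zeta^\flat.\]
Along it we have $\chi>0$ and $r\in L$. If $L=L_{p,q}$, then item 2 of Lemma \ref{lpath} gives $z+\theta\zeta\in L$.

If $G_0$ is surjective, then so is $r$, and we can choose $\omega'=(z',y')$ with $r(\omega')\in\inte L$. Translate the broken line by $\varepsilon\omega'$. For small $\varepsilon>0$ we still have $\chi>0$ on it, by compactness, and its initial point still has first component in $L$. Since now $r\in\inte L$, item 1 of Lemma \ref{lpath} gives $z+\theta\zeta+\varepsilon z'\in L$. Letting $\varepsilon\to0$, we again get $z+\theta\zeta\in L$.

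In both cases, letting $\theta\to0$ gives $z\in L$.

2. Apply item 2 of Lemma \ref{lpath} to the segment from $\zeta^\flat$ to $\omega+\theta\zeta^\flat$, and let $\theta\to0$.
\end{proof}

\section{Linear mixed complementarity problems}

An axis supplies the parameter with respect to which the problem becomes strongly monotone. It also tells us in which interval to look for a solution.

\begin{proposition}\label{pslice}
Let $\zeta$ be an axis, let $(d,0)\in\inte L$, and define the linear function $\ell(z)=\chi(z^\flat,\zeta^\flat)$.
\begin{enumerate}
\item If $z_1,z_2$ solve \eqref{micp} and $\ell(z_1)\le\ell(z_2)$, then $z_1\le_L z_2$.
\item For each $(s,u)\in\R\times\R^q$, the equations
\begin{equation}\label{slice}
G(x,u)=\lambda d,\qquad\ell(x,u)=s
\end{equation}
determine $(x,\lambda)\in\R^p\times\R$ uniquely. After this substitution, \eqref{micp} takes the form
\begin{equation}\label{border}
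\lambda=\alpha s+\ip au+\beta=0,\qquad C\ni u\perp Mu+sm^1+m^0\in C^*,
\end{equation}
where $M$ is positive definite.
\item Let $u(s)$ solve the complementarity condition in \eqref{border}, and let $z(s)$ and $\lambda(s)$ be the corresponding values of $(x,u)$ and $\lambda$. These are Lipschitz functions of $s$, and the solutions of \eqref{micp} are the points $z(s)$ with $\lambda(s)=0$.
\item Let $w\in\R^p\times\R^q$ and $s_w=\chi(w^\sharp,\zeta^\flat)$. If $w\le_L Tw$, then $\lambda(s_w)\le0$, and $w\le_L z$ for every solution $z$ with $\ell(z)\ge s_w$. If $Tw\le_L w$, then $\lambda(s_w)\ge0$, and $z\le_L w$ for every solution $z$ with $\ell(z)\le s_w$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{neg}
r(\omega)\in\pm\inte L\ \text{ and }\ \chi(\omega,\zeta^\flat)=0\qquad\Longrightarrow\qquad\chi(\omega)<0.
\end{equation}
We may assume that $r(\omega)\in\inte L$, where $\omega=(z,y)$. If $\chi(\omega)\ge0$, then $z\in L$ by \eqref{axis}. On the whole line $\omega+t\zeta^\flat$, $t\in\R$, the mapping $r$ is constant and $\chi=\chi(\omega)+t^2\chi(\zeta^\flat)\ge0$. By Lemma \ref{lpath}, $L$ contains the line $z+\R\zeta$. This is impossible, because $L$ is closed and pointed.

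1. For a solution the two lifts agree. Hence, by \eqref{sharp}, we can apply \eqref{axis} to $z_2^\sharp-z_1^\sharp$.

2. Suppose that $G_0z=\lambda d$, $\ell(z)=0$ and $Q(z)\le0$. By \eqref{flat} and \eqref{neg}, $\lambda=0$. Then \eqref{axis} applies to both $z^\flat$ and $-z^\flat$, so $z=0$. Thus
\begin{equation}\label{pos}
G_0z\in\R d,\quad\ell(z)=0,\quad z\ne0\qquad\Longrightarrow\qquad Q(z)>0.
\end{equation}
Since $Q(x,0)=0$ and $d\ne0$, it follows that \eqref{slice} is a nonsingular system of $p+1$ linear equations in $(x,\lambda)$. So $x$, $\lambda$ and $H(x,u)$ are affine functions of $(s,u)$, which gives \eqref{border}. Here $Mu=H_0z$, where $z=(x,u)$ is determined by $G_0z\in\R d$ and $\ell(z)=0$. By \eqref{pos}, $M$ is positive definite.

3. This follows from item 2 and the last paragraph of Section 2.

4. We have $z(s)^\sharp=z(s)^\flat$ and $z(s)-Tz(s)=\lambda(s)(d,0)$. By \eqref{sharp}, the pair $\omega=z(s)^\sharp-w^\sharp$ satisfies
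\[\chi(\omega)\ge0,\qquad r(\omega)=\lambda(s)(d,0)+(Tw-w),\qquad\chi(\omega,\zeta^\flat)=s-s_w.\]
Let $w\le_L Tw$. If $\lambda(s_w)>0$, then the choice $s=s_w$ contradicts \eqref{neg}. If $\lambda(s)=0$ and $s\ge s_w$, then \eqref{axis} gives $z(s)-w\in L$. When $Tw\le_L w$, the same argument applies to $-\omega$.
\end{proof}

\begin{theorem}\label{tstr}
Let $L$ be the extended Lorentz cone, or let $L$ be any round cone and $G_0$ be surjective. Suppose that \eqref{hyp} holds and that $\Gamma\cap\inte L\ne\varnothing$. Then exactly one of the following alternatives holds:
\begin{enumerate}
\item Problem \eqref{micp} is monotone, and its solution set is convex.
\item The restriction of $Q$ to $N$ is nondegenerate and has exactly one negative eigenvalue. The set of all solutions of \eqref{micp} is totally ordered by $\le_L$, and \eqref{micp} is equivalent to a problem \eqref{border} with $M$ positive definite.
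\end{enumerate}
\end{theorem}

\begin{proof}
Let the problem be monotone and let $z=(x,u)$, $z'=(x',u')$ be solutions. Then
\[0\le Q(z-z')=-\ip u{H(z')}-\ip{u'}{H(z)}.\]
Both scalar products are nonnegative, so they vanish. Hence the segment joining $z$ and $z'$ consists of solutions.

Otherwise, take $\zeta\in N$ with $Q(\zeta)<0$, and take $w=(d,c)\in\Gamma\cap\inte L$. By Lemma \ref{laxis}, one of $\pm\zeta$ is an axis. The point $(d,0)$ lies in $\inte L$, since it is the midpoint of $w$ and $(d,-c)\in L$. So Proposition \ref{pslice} applies. Finally, $N\cap\ker\ell$ is the $Q$-orthogonal complement of $\zeta$ in $N$, and $Q$ is positive definite on it by \eqref{pos}.
\end{proof}

\begin{remark}\label{rconv}\rm
The theorem is sharp in the following respects.
\begin{enumerate}
\item Every problem \eqref{border} with $M$ positive definite can be rescaled so that $AL_{1,q}\subset L_{1,q}$. Choose $\gamma>0$ with $\|I-\gamma M\|<1$, and put
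\[s=\theta x,\qquad G=\theta(\alpha s+\ip au+\beta),\qquad H=\gamma(Mu+sm^1+m^0).\]
As $\theta\to0^+$ we have $R\to1$ and $U,W\to0$, so \eqref{suff} holds eventually. Thus the isotonicity of $I-F$ imposes nothing on \eqref{border} beyond the positive definiteness of $M$.
\item Up to a positive factor, every matrix $S$ which is positive definite on a hyperplane $a^\perp$ occurs as the Schur complement in Theorem \ref{tstr}. Indeed, $M=S+\kappa aa^\top$ is positive definite for large $\kappa$. In item 1 take the equation $s-\ip au-1=0$, $C=\R^q_+$, $m^1=-\kappa a$, and $m^0\ge0$ with $m^0+m^1\ge0$. Then the Schur complement is $\gamma S$, $T0=(\theta,0)\in L$, and $(1/\theta,0)\in\Gamma\cap\inte L$.
\item The interior point cannot be dispensed with. For any matrix $S$ and any $m\in C^*$, take $p=1$, $G=-\kappa x$ and $H=Su+m$. For large $\kappa$, \eqref{hyp} holds and $0\in\Gamma$.
\end{enumerate}
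\end{remark}

\section{Finding a solution in polynomial time}

In this section $A$ and $b$ are rational. Except in Proposition \ref{porac}, $C=\{u:Eu\ge0\}$ with $E$ a rational matrix, so that $C^*=\{E^\top y:y\ge0\}$. Polynomial time refers to the binary length of the input. Linear programs and convex quadratic programs can be solved exactly in polynomial time \cite{GLS,KTK}. Also in polynomial time, symmetric Gaussian elimination either shows that $Q\ge0$ on $N$ or finds a rational $\zeta\in N$ with $Q(\zeta)<0$ \cite{GLS}. We will use three procedures.

\begin{itemize}
\item[(A)] \emph{Monotone problems.} If \eqref{micp} is monotone and solvable, then its solutions are obtained by minimizing $\ip u{H(z)}$ subject to $G(z)=0$, $Eu\ge0$, $H(z)=E^\top y$, $y\ge0$. After parametrizing the affine space $G=0$, this is a convex quadratic program. Linear constraints satisfied by some solution may be added to it.
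\item[(B)] \emph{Solutions on a ray.} For a rational $c\in C$, two linear programs find a solution with $u\in\R_+c$, if there is one. Both require $G(z)=0$ and $H(z)\in C^*$. The first adds $u=0$, and the second adds $u\in\R_+c$ and $\ip c{H(z)}=0$.
\item[(C)] \emph{Bisection.} Let $\zeta$ and $d$ in Proposition \ref{pslice} be rational, and let rational numbers $s',s''$ with $\lambda(s')\le0\le\lambda(s'')$ be given. Each $u(s)$ is the solution of a convex quadratic program, as in (A). The data of \eqref{border} have polynomial length. Hence the reciprocal of the least eigenvalue of $M+M^\top$, and with it the Lipschitz constants of $z(\cdot)$ and $\lambda(\cdot)$, are at most exponential in a polynomial of the input length. So, in time polynomial in the input length and in $\log(1/\delta)$, bisection gives an $s$ with $|\lambda(s)|\le\delta$ and $\|z(s)-z(s^*)\|\le\delta$, where $s^*$ is a zero of $\lambda$ between $s'$ and $s''$.
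\end{itemize}

The following standard argument turns a good approximation into an exact solution.

\begin{lemma}\label{lround}
From $A,b,E$ one can compute in polynomial time a rational $\tau>0$ with the following property. If $z=(x,u)$ is rational, and some $h$ satisfies $C\ni u\perp h\in C^*$ and $\|F(z)-(0,h)\|\le\tau$, then a solution of \eqref{micp} can be computed from $z$ in polynomial time.
\end{lemma}

\begin{proof}
For a set $J$ of row indices of $E$, let $\Pi_J$ be the polyhedron of all $(z',y)$, $z'=(x',u')$, with
\[Eu'\ge0,\quad y\ge0,\quad(Eu')_i=0\ \ (i\in J),\quad y_i=0\ \ (i\notin J).\]
The minimum of $\|F(z')-(0,E^\top y)\|_\infty$ on $\Pi_J$ is the value of a linear program. Its length is bounded by a polynomial in the length of $A,b,E$, uniformly in $J$. Choose $\tau$ smaller than every positive rational number of that length. For $J=\{i:(Eu)_i=0\}$ the minimum is at most $\tau$, so it is zero, and any minimizer solves \eqref{micp}.
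\end{proof}

The next theorem needs neither an interior point nor a rank condition, and its algorithm does not need to know the cone $L$.

\begin{theorem}\label{tgam}
There is a polynomial time algorithm which, given $A,b,E$, a rational point $w$ and a rational number $\varrho$, finds a solution of \eqref{micp} whenever there is a round cone $L$ such that \eqref{hyp} holds, $w\in\Gamma$, and $\|z\|\le\varrho$ for all $z$ with $0\le_L z\le_L w$.
\end{theorem}

If $L\subset L^*$, then any $\varrho\ge\|w\|$ will do. This is the case for $L_{p,q}$ \cite[Remark 1]{NZ}, and hence for its subcone used in \cite{GNS}.
\medskip

\begin{proof}
Write $w=(d,c)$ and run (B) with $c$. We may assume that it finds no solution.

\emph{Passing to a subspace.} The solution $z^*=(x^*,u^*)$ of Theorem \ref{tnz} has $u^*\notin\R_+c$, so
\[\sigma:=\|u^*\|+\|c-u^*\|>\|c\|.\]
Applying roundness to $z^*\in L$ and to $w-z^*\in L$, and adding, we get $(d,v)\in L$ for all $\|v\|\le\sigma$. Therefore the linear subspace
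\[Z=\{z:w\pm tz\in L\text{ for some }t>0\}\]
contains $\{0\}\times\R^q$, and so $Z=X\times\R^q$ for a subspace $X\subset\R^p$. The cone $L\cap Z$ is round in $Z$. It has $w$, and hence also $(d,0)$, as an interior point relative to $Z$.

Since $0\le_L T0\le_L Tw\le_L w$, the points $T0$ and $Tw$ lie in $Z$. They have the same $x$-components as $b$ and $Aw+b$, so $b,Aw\in Z$. If $z\in Z$, then $-Aw\le_L tAz\le_L Aw$ for some $t>0$, which gives $Az\in Z$. Thus the problem restricts to $Z$. In particular $RX\subset X$ and $U\R^q\subset X$.

\emph{Perturbing.} Let $\tau$ be as in Lemma \ref{lround}. By trying $p+1$ values, find a rational $\varepsilon\in(0,1)$ of polynomial length such that $\varepsilon(\varrho+1)\le\tau/2$ and $(1+\varepsilon)I-R$ is invertible. Put
\[F^\varepsilon=(G^\varepsilon,H^\varepsilon)=\frac{F+\varepsilon I}{1+\varepsilon}.\]
This replaces $A$, $b$ and $T$ by their multiples by $1/(1+\varepsilon)$. Hence \eqref{hyp}, the relation $w\in\Gamma$ and the invariance of $Z$ persist. The matrix $(1+\varepsilon)I-R$ maps $X$ onto $X$. It follows that $G_0^\varepsilon$ maps $Z$ onto $X$, and that $Z$ contains $\ker G^\varepsilon_0$ and every $z$ with $G^\varepsilon(z)\in\R d$. So the computations below take place in $Z$, although the algorithm never determines $Z$.

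\emph{Solving.} If the perturbed problem is monotone, solve it by (A) with the added constraint $\|z\|_\infty\le\varrho$, which is permissible by Theorem \ref{tnz}. The optimal set of a convex quadratic program is a polyhedron computable from any one minimizer, so a second such program gives a solution $z$ of least norm. It satisfies $\|z\|\le\varrho$.

Otherwise, compute $\zeta\in\ker G_0^\varepsilon$ on which the perturbed form $Q$ is negative. With the form and the lifts of the perturbed problem, choose the sign of $\zeta$ so that
\[s_0=\chi(0^\sharp,\zeta^\flat)\le s_w=\chi(w^\sharp,\zeta^\flat).\]
The two projections needed here are convex quadratic programs. By Lemma \ref{laxis}, applied in $Z$, $\zeta$ is an axis. By Proposition \ref{pslice}, $\lambda(s_0)\le0\le\lambda(s_w)$, and every zero $s^*$ of $\lambda$ in $[s_0,s_w]$ satisfies $0\le_L z(s^*)\le_L w$. Now run (C).

In both cases we obtain a rational $z$ with
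\[\|z\|\le\varrho+1,\qquad\|G^\varepsilon(z)\|\le\tau/4,\qquad C\ni u\perp H^\varepsilon(z)\in C^*.\]
Since $F(z)=(1+\varepsilon)F^\varepsilon(z)-\varepsilon z$, Lemma \ref{lround} applies with $h=(1+\varepsilon)H^\varepsilon(z)$.
\end{proof}

For the extended Lorentz cone and under assertion (i), no point has to be supplied. To show this we need one more lemma.

\begin{lemma}\label{lsoc}
Given a rational polyhedron $\Pi$ and a rational affine mapping $(g,h)$ with values in $\R^p\times\R^q$, one can find in polynomial time a rational $\xi\in\Pi$ with $(g(\xi),h(\xi))\in L_{p,q}$, or conclude that no point of $\Pi$ has this property.
\end{lemma}

\begin{proof}
Points with $h(\xi)=0$ are found by linear programming. For the others, write $\Pi=\{\xi:D\xi\ge k\}$, and let $\tilde g,\tilde h$ be the linear mappings with $\tilde g(\xi,1)=g(\xi)$ and $\tilde h(\xi,1)=h(\xi)$. Put
\[\tilde\Pi=\{(\xi,\theta):D\xi\ge\theta k,\ \theta\ge0,\ \tilde g(\xi,\theta)\ge e\}.\]
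If $\xi$ is as required and $h(\xi)\ne0$, then $(\xi,1)/\|h(\xi)\|$ is a point of $\tilde\Pi$ with $\theta>0$ and $\|\tilde h\|\le1$. Conversely, any such point $(\xi,\theta)$ yields the required point $\xi/\theta$.

Find a point of $\tilde\Pi$ with $\theta>0$ by linear programming, and stop if there is none. Then minimize $\|\tilde h\|^2$ on $\tilde\Pi$. If the minimum exceeds $1$, stop. If it is less than $1$, move the minimizer slightly towards the point found before; a step of polynomial length suffices. If it equals $1$, note that $\tilde h$ has the same value at all minimizers. So a linear program finds a minimizer with $\theta>0$, if there is one.
\end{proof}

\begin{theorem}\label{tom}
Let $L=L_{p,q}$. There is a polynomial time algorithm which, given only $A,b,E$, finds a solution of \eqref{micp} whenever \eqref{hyp} holds and $\Omega\ne\varnothing$.
\end{theorem}

\begin{proof}
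A solution exists by Theorem \ref{tnz}. If the problem is monotone, use (A). Otherwise, compute $\zeta\in N$ with $Q(\zeta)<0$.

Suppose first that one of $\pm\zeta$ lies in $L$. It is an axis by Lemma \ref{laxis}. By Lemma \ref{lsoc} we can find $w\in K$ with $F(w)\in L$, and then $Tw\le_L P_Kw=w$. Proposition \ref{pslice}, with $d=e$, gives $\lambda(s_0)\le0\le\lambda(s_w)$. Procedure (C) and Lemma \ref{lround} now produce a solution.

Suppose next that neither of $\pm\zeta$ lies in $L$. Then neither is an axis, so $\Gamma\cap\inte L=\varnothing$ by Lemma \ref{laxis}. In particular, the limit $z^*=(x^*,u^*)$ of the iterates $z^n=(x^n,u^n)$ satisfies $x_j^*=\|u^*\|$ for some $j$. We claim that $u^*$ is a nonnegative multiple of $u^1$ or of one of the columns $W_1,\dots,W_p$ of $W$. Running (B) for those of these $p+1$ vectors which lie in $C$ then completes the proof.

We may assume that $u^*\ne0$. Since the iterates increase,
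\[\|u^*\|\le\sum_n\|u^{n+1}-u^n\|\le\sum_n(x_j^{n+1}-x_j^n)=\|u^*\|.\]
Hence every $u^{n+1}-u^n$ lies in $\R_+u^*$ and has norm $x_j^{n+1}-x_j^n$. Let $n$ be the first index with $u^{n+1}\ne0$. If $n=0$, the claim holds. Otherwise $z^n-z^{n-1}=(\xi,0)$ with $\xi\ge0$. Applying $A$ to the points $(e^i,0)\in L$, where the $e^i$ are the standard unit vectors, we see that $R_{ji}\ge\|W_i\|$. So
\[\|u^{n+1}\|=x_j^{n+1}-x_j^n=\sum_iR_{ji}\xi_i\ge\sum_i\xi_i\|W_i\|\ge\|W\xi\|\ge\|u^{n+1}\|,\]
where the last step uses the nonexpansiveness of $P_C$. Thus equality holds throughout. By \eqref{firm} this forces $u^{n+1}=W\xi$, and equality in the triangle inequality makes $W\xi$ a positive multiple of some $W_i$.
\end{proof}

For cones which are not polyhedral, such as the positive semidefinite cone, we have the following approximate version.

\begin{proposition}\label{porac}
Let $C$ be any closed convex cone, and let $w$ and $\varrho$ be as in Theorem \ref{tgam}. Suppose that $w\in\inte L$ and that $I-R$ is invertible. Then a point with $\|z-Tz\|\le\delta$ can be found with a number of evaluations of $P_C$ which is polynomial in $\log(1/\delta)$ and in the length of $A,b,w,\varrho$.
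\end{proposition}

\begin{proof}
By \cite{HKS}, the fixed point of a contraction of the Euclidean unit ball of $\R^q$ with factor $\kappa<1$ can be approximated within $\delta$ using a number of evaluations polynomial in $q$, $\log(1/\delta)$ and $\log(1/(1-\kappa))$. If $\ip u{Mu}\ge\mu\|u\|^2$, then $u\mapsto P_C(u-\mu\|M\|^{-2}(Mu+m))$ is a contraction with $\kappa^2=1-\mu^2/\|M\|^2$. It maps the ball of radius $\mu\|M\|^{-2}\|m\|/(1-\kappa)$ about the origin into itself. So the positive definite problems below can be solved to the required accuracy within the stated bound.

If \eqref{micp} is not monotone, run (C) on $[s_0,s_w]$ with approximate values of $\lambda$, stopping early if a value is too small for its sign to be determined. This suffices because $z(s)-Tz(s)=\lambda(s)(d,0)$.

If it is monotone, eliminate $x$ and add $\nu I$ to the Schur complement, where $\nu=\delta/(2\varrho+2)$. By monotonicity, the solution $u$ of the new problem satisfies $\ip{u-u^*}u\le0$. Hence $\|u\|\le\varrho$, and its residual in the original problem is at most $\nu\varrho\le\delta/2$.
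\end{proof}

\section{An example}

Let $L=L_{1,2}$, $C=\R^2_+$ and
\[G(x,u)=\frac1{32}\Bigl(x-8u_1+8u_2-\frac12\Bigr),\qquad H(x,u)=\Bigl(u_1-\frac{x-1}4,\ u_2-\frac{x-2}4\Bigr).\]
Here $R=31/32$, $\|U\|=\|W\|=\sqrt2/4$, $B=0$ and $T0=(1/64,0,0)$, so \eqref{hyp} holds. On $N$ we have $Q=-u_1^2+3u_2^2$. Thus $\zeta=(8,1,0)\in L$ is an axis, and $\ell(z)=x/8+u_2$. Substituting $x=8(s-u_2)$ gives
\[H=\begin{pmatrix}1&2\\0&3\end{pmatrix}u-s\begin{pmatrix}2\\2\end{pmatrix}+\begin{pmatrix}1/4\\1/2\end{pmatrix},\]
with a positive definite matrix. The zeros of $\lambda$ are $1/16$, $3/16$ and $7/16$, and they give the three solutions
\[\Bigl(\frac12,0,0\Bigr)\le_L\Bigl(\frac32,\frac18,0\Bigr)\le_L\Bigl(\frac52,\frac38,\frac18\Bigr).\]

In this example each $u_k$ is the positive part of an affine function of $x$. If $u_k$ may also depend on $u_1,\dots,u_{k-1}$, then the chain of solutions can be exponentially long, and its first element can be hidden.

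\begin{theorem}\label{thard}
Consider rational problems \eqref{micp} with $C$ polyhedral which satisfy \eqref{hyp} for $L=L_{p,q}$.
\begin{enumerate}
\item For every $n$ there is such a problem with $q=O(n)$ and exactly $2^n$ solutions.
\item It is NP-complete to decide whether $\Gamma\ne\varnothing$, or equivalently whether the Picard iteration converges.
\item It is NP-hard to compute the limit of the Picard iteration, even if a point of $\Omega\cap\inte L$ is given.
\end{enumerate}
All three statements hold already for $p=1$ and $C=\R^q_+$.
\end{theorem}

\begin{proof}
By Theorem \ref{tnz}, both properties in item 2 are equivalent to the existence of a solution in $L$. This can be verified by guessing $J$ and applying Lemma \ref{lsoc} to the polyhedron $\{(z,y)\in\Pi_J:F(z)=(0,E^\top y)\}$ and the mapping $(z,y)\mapsto z$. So the problem is in NP.

Let $\Phi$ be a Boolean formula in conjunctive normal form with $n$ variables. Write $t_+=\max(t,0)$ and $\psi(t)=t_+-(t-1)_+$. For $t\in\R$ define successively
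\[\beta_k=\psi\Bigl(t-\sum_{j>k}2^j\beta_j-2^k+1\Bigr)\in[0,1],\qquad k=n-1,\dots,0.\]
If $t\in\{0,\dots,2^n-1\}$, these are the binary digits of $t$. For a clause $c$, let $\sigma_c$ be the sum of its literals, each read as $\beta_k$ or $1-\beta_k$. Put
\[g(t)=\Bigl|t-\sum_k2^k\beta_k\Bigr|+\sum_k\min(\beta_k,1-\beta_k)+\sum_c(1-\sigma_c)_+.\]
Then $g\ge0$, and the zeros of $g$ are exactly the integers in $[0,2^n-1]$ whose digits satisfy $\Phi$.

The value $g(t)$ is an affine function of $t,v_1,\dots,v_q$, where
\begin{equation}\label{gate}
v_k=\Bigl(a_{k0}t+\sum_{1\le j<k}a_{kj}v_j+b_k\Bigr)_+,\qquad k=1,\dots,q,
\end{equation}
and $q$ is linear in the size of $\Phi$. Using the identity $y_+=y+(-y)_+$ for $k=1,\dots,q$ in turn, we can arrange that all $v_k$ vanish at $t=0$, that is, all $b_k\le0$. This is a triangular linear substitution, so the coefficients keep polynomial length.

Put $x=t$ and $u_k=\gamma^kv_k$, where $0<\gamma<1$. Then \eqref{gate} reads $u=P_C(Wx+Bu+b')$ with $C=\R^q_+$,
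\[W_k=\gamma^ka_{k0},\qquad B_{kj}=\gamma^{k-j}a_{kj}\ \ (j<k),\qquad b'\le0,\]
and $B_{kj}=0$ for $j\ge k$. Choose $\gamma$ of polynomial length with $\|W\|+\|B\|\le1/2$, and let $H=u-Wx-Bu-b'$. Let $G$ be $-\eta$ times the affine expression of $g$ in the variables $(x,u)$. For a small $\eta>0$ of polynomial length we have $R\ge3/4$ and $\|U\|\le1/4$, so \eqref{suff} holds. Since $T0=(\eta g(0),0)\in L$, we obtain \eqref{hyp}.

The solutions of \eqref{micp} correspond bijectively to the zeros $x$ of $g$. Each of them lies in $L$, because $x\ge0$ and $\|u\|\le\|W\|x+\|B\|\|u\|$. Hence $\Gamma\ne\varnothing$ if and only if $\Phi$ is satisfiable. This proves item 2, and the formula without clauses proves item 1.

For item 3, insert a new first variable $v_1=(t-2^n)_+$, renumber the others, and replace $t$ by $t-v_1$ in their definitions. Apply the same construction to
\[\tilde g(t)=g(t-v_1)-v_1.\]
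Its zeros are those of $g$ together with $2^n+g(2^n)$. All solutions again lie in $L$, so the limit $z^*$ corresponds to the smallest zero. Thus $x^*<2^n$ if and only if $\Phi$ is satisfiable. Finally, the vector $\xi=(1,\gamma,0,\dots,0)\in K\cap\inte L$ has $H_0\xi=0$ and $G_0\xi=\eta$. Therefore $F(\theta\xi)=F(0)+\theta(\eta,0)$, and $\theta\xi\in\Omega\cap\inte L$ for $\theta=1+\|F(0)\|_1/\eta$.
\end{proof}

\section*{Conclusions}

For affine mappings, the isotonicity condition of N\'emeth and Zhang describes, outside a boundary case, problems which are monotone or fail to be so in a single direction. Neither a larger $p$ nor another round cone changes this, as long as the equations have full rank in the latter case. These problems behave differently from those with a $Z$-matrix. Some solution can be computed in polynomial time, but the least one cannot, unless $\mathrm P=\mathrm{NP}$.

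Two questions remain open. Our proofs use that $F$ is affine, and we do not know whether an approximate fixed point of a nonlinear $L_{1,q}$-isotone mapping can be found with a number of evaluations polynomial in $q$ and $\log(1/\delta)$. They also use that $K$ is a cylinder, so they do not cover the isotone projection sets of \cite[Theorem 2]{NZ} which involve inequalities $x_i-x_j\le\beta$.

\section*{Appendix: Which ordering cones are covered?}

Let $q\ge2$, and let $L\subset\R^p\times\R^q$ be a pointed closed convex cone. We show that the projection onto $\R^p\times C$ is $L$-isotone for every closed convex cone $C$ if and only if $L$ is round.

Sufficiency was noted in Section 2. For necessity, let $(x,v)\in L$ with $v\ne0$. Since the projection fixes the origin, $(x,P_Cv)\in L$ for every line $C$ through the origin. Let $\|u\|=\|v\|$, and let $\varphi$ be the angle between $v$ and $u$. In a plane containing both vectors, project successively onto $n$ lines, each turned by $\varphi/n$ from the previous one. This gives $(x,\cos^n(\varphi/n)\,u)\in L$. Letting $n\to\infty$, we get $(x,u)\in L$. By convexity the same holds whenever $\|u\|\le\|v\|$.

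\end{document}
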